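# On Randomization, Midpoints and the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

## Abstract

The randomization method hides a record by adding noise to it. Aggarwal showed that, under independent gaussian noise, a fixed spurious record fits the released data at least as well as the true record with probability at most $4/D^2$, where $D$ is the distance between the two records in units of the noise. We derive this theorem, with the same hypotheses and constant, by integrating one pointwise inequality. The only probabilistic fact used is that a density has total mass one, and the proof gives the stronger classical bound $e^{-D^2/8}$ on the way. It needs less machinery than the original proof or the usual proof through the normal tail. It is a compressed form of the Bhattacharyya argument, and its advantage over that argument is small. A variant shows that the bound $4/D^2$ holds for all independent perturbations with densities and finite variances.

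## 1 Introduction

In the randomization method [3], each record is released after the addition of noise from a known distribution. An adversary who holds a public database can rank its records by how well they explain the released one. Privacy then depends on spurious records ranking at least as high as the true one. Aggarwal [1] showed that this becomes unlikely when the records are far apart, as they tend to be in high dimension. A similar difficulty was already known for k-anonymity [2].

The main result of [1] is its Theorem 3.1, which bounds this probability for gaussian noise. Its proof rewrites the event as a linear inequality, computes a second moment, and applies the Chebychev inequality. Detection theory studies the same quantity as the pairwise error probability, and offers two further proofs. One reduces it to a one-dimensional normal tail [11]. The other bounds it by the Bhattacharyya coefficient [4, 6], which is a case of Chernoff's method [5].

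Our proof rests on one observation: *if a spurious record fits as well as the true record, then their midpoint fits much better, and no fixed point can often fit much better than the truth.* The second half of this statement is the universal bound on misleading evidence [9]. The first half is the identity behind the gaussian Bhattacharyya coefficient, and that argument is the closest earlier work. Neither ingredient is new. The paper contains the following:

(1) We prove Theorems 3.1 and 3.2 of [1] at full strength. No auxiliary lemma, moment, reduction to one dimension or tail estimate is needed.

(2) For a fixed number of records that satisfy an explicit separation assumption, we deduce the growth rates of the noise argued for in [1]. These are at least $\sqrt d$ for gaussian noise and at least $d$ for uniform noise, where $d$ is the dimensionality.

(3) We show that the bound of [1], including its constant, holds for any independent perturbations with densities and finite variances. This can also be deduced from a theorem of Nishiyama [8], but our proof is direct.

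Section 2 fixes the notation and Section 3 gives the proofs. Section 4 compares the main proof with the earlier ones, and Section 5 closes with a discussion.

## 2 Public Information and the Likelihood Fit

We use the model of [1]. The database $\mathcal D$ consists of $N$ fixed records in $\mathbb R^d$. A record $X$ is released as $Z=X+Y$. The coordinates of $Y$ are independent and have densities, with standard deviations $0<\sigma_i<\infty$. Let $f$ be the density of $Y$. We measure length in units of the noise:

$$\|v\|^2=\sum_{i=1}^d v_i^2/\sigma_i^2 .$$

**Definition 2.1** *The fit of $Z$ to a record $W$ is $\mathcal F(Z,W)=\log f(Z-W)$, where $\log 0=-\infty$. The randomization level $kr(X)$ is the number of records $X'\in\mathcal D$, including $X$, with $\mathcal F(Z,X')\ge\mathcal F(Z,X)$.*

For a second record $X'$, we write

$$\Delta=(\delta_1\ldots\delta_d)=X-X',\qquad p(X,X')=P\big(\mathcal F(Z,X')\ge\mathcal F(Z,X)\big).$$

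Since $Z-X=Y$ and $Z-X'=Y+\Delta$, the definition says that

$$p(X,X')=\int_A f(y)\,dy,\qquad\text{where } A=\{y: f(y+\Delta)\ge f(y)\}. \tag{1}$$

Summing over the other $N-1$ records gives

$$E[kr(X)]=1+\sum_{X'}p(X,X'). \tag{2}$$

## 3 Effects of High Dimensionality

The main theorem comes first. Its proof uses only Equation 1, and the rest of the section consists of consequences and variants.

### 3.1 Gaussian Perturbing Distribution

For gaussian perturbations, $f(y)=c\,e^{-\|y\|^2/2}$. The value of $c$ will not be needed.

**Theorem 3.1** *For gaussian perturbations and any two distinct records $X$ and $X'$, we have*

$$p(X,X')\;\le\; e^{-\|\Delta\|^2/8}\;\le\;\frac{4}{\sum_{i=1}^d\delta_i^2/\sigma_i^2}. \tag{3}$$

**Proof:** If $y\in A$, then $\|y+\Delta\|\le\|y\|$, so the parallelogram law gives

$$\|y+\Delta/2\|^2+\frac{\|\Delta\|^2}{4}=\frac{\|y\|^2+\|y+\Delta\|^2}{2}\le\|y\|^2 .$$

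This says that $f(y)\le e^{-\|\Delta\|^2/8}f(y+\Delta/2)$ on $A$. A translate of $f$ has total mass one, and so

$$p(X,X')=\int_A f(y)\,dy\le e^{-\|\Delta\|^2/8}\int_{\mathbb R^d}f(y+\Delta/2)\,dy=e^{-\|\Delta\|^2/8}.$$

The second inequality of the theorem is $e^t\ge 2t$ at $t=\|\Delta\|^2/8$. ■

The outer inequality in Equation 3 is exactly Theorem 3.1 of [1]. The vector $Y+\Delta/2$ equals $Z-(X+X')/2$, so the proof compares the true record with the midpoint of the two records.

Let $\sigma_i^o>0$ be the standard deviation of the original data along dimension $i$. The next statement is Theorem 3.2 of [1], with an explicit constant.

**Corollary 3.1** *Suppose that the perturbations are gaussian, and that $C_1\sigma_i\le\sigma_i^o$ for all $i$, where $C_1>0$. Then, for distinct records $X$ and $X'$,*

$$p(X,X')\le\frac{4/C_1^2}{\sum_{i=1}^d\delta_i^2/(\sigma_i^o)^2}.$$

**Proof:** Substitute $\|\Delta\|^2\ge C_1^2\sum_i\delta_i^2/(\sigma_i^o)^2$ in Equation 3. ■

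The dimensionality enters through the distances between records. In [1], their growth is attributed to the sparsity of high dimensional data. We state it as a hypothesis.

**Corollary 3.2** *Suppose that the perturbations are gaussian with $\sigma_i=C\sigma_i^o$. Suppose also that every record other than $X$ satisfies $\sum_i\delta_i^2/(\sigma_i^o)^2\ge bd$, where $b>0$. Then*

$$E[kr(X)]\le 1+(N-1)\,e^{-bd/(8C^2)}.$$

*In particular, if $E[kr(X)]\ge k$ with $1<k<N$, then $C\ge\sqrt{bd/(8L)}$, where $L=\log\frac{N-1}{k-1}$.*

**Proof:** Each term in Equation 2 has $\|\Delta\|^2\ge bd/C^2$. Apply Theorem 3.1 to each term, and solve for $C$. ■

**Conclusion 3.1** *Under the assumptions of Corollary 3.2, with $N$, $k$ and $b$ fixed, the gaussian perturbation must grow at least as fast as $\sqrt d$ to retain an expected randomization level of $k$.*

### 3.2 Uniform Perturbing Distribution

For completeness we include Theorem 3.3 of [1], which is stated there for $|\delta_i|\le a_i$. The proof is the original one in geometric language. We write $t_+=\max(t,0)$.

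**Theorem 3.2** *If $Y$ is uniform on the box $B=\prod_i[0,a_i]$, then*

$$p(X,X')=\prod_{i=1}^d\big(1-|\delta_i|/a_i\big)_+ .$$

**Proof:** A point $y\in B$ lies in $A$ exactly when $y+\Delta\in B$. These points form a box with sides $(a_i-|\delta_i|)_+$. Divide its volume by that of $B$. ■

Since $(1-t)_+\le e^{-t}$, the product is at most $\exp(-\sum_i|\delta_i|/a_i)$. Substitution in Equation 2 gives the following, with $k$ and $L$ as in Corollary 3.2.

**Conclusion 3.2** *Suppose that the perturbations are uniform with $a_i=C\sigma_i^o$, and that every record other than $X$ satisfies $\sum_i|\delta_i|/\sigma_i^o\ge bd$. Then $E[kr(X)]\ge k$ requires $C\ge bd/L$.*

### 3.3 Arbitrary Perturbing Distribution

The proof in [1] begins by expanding the gaussian likelihood, but its conclusion does not depend on the form of the likelihood. We again integrate one pointwise inequality over $A$. This time a variance is also needed.

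**Theorem 3.3** *Let the coordinates of $Y$ be independent, with arbitrary densities and finite variances $\sigma_i^2$. Then $p(X,X')\le 4/\|\Delta\|^2$ for any two distinct records.*

**Proof:** Translating $f$ does not change $p(X,X')$, so we may assume $E[Y]=0$. Define the linear function $T(y)=\|\Delta\|^{-1}\sum_i\delta_iy_i/\sigma_i^2$. Then $T(\Delta)=\|\Delta\|$, and $E[T(Y)^2]=1$ because the variances of independent variables add. For every $y$,

$$\|\Delta\|^2=\big(T(y+\Delta)-T(y)\big)^2\le 2T(y)^2+2T(y+\Delta)^2 .$$

For $y\in A$ we have $f(y)\le f(y+\Delta)$, and therefore

$$\|\Delta\|^2 f(y)\le 2T(y)^2f(y)+2T(y+\Delta)^2f(y+\Delta).$$

Each term on the right is non-negative and has integral 2 over $\mathbb R^d$. Integration over $A$ gives $\|\Delta\|^2\,p(X,X')\le4$. ■

In this generality the order $1/\|\Delta\|^2$ cannot be improved. Take $d=1$, $\Delta=-1$ and $0<q\le1/2$. Spread mass $1-q$ uniformly on $[0,q]$ and mass $q$ uniformly on $[1,1+q]$. Then $p(X,X')=q$, while $1/\|\Delta\|^2=\sigma_1^2=q(1-q)+q^2/12\le q$. Thus $p(X,X')\ge 1/\|\Delta\|^2$ for arbitrarily large $\|\Delta\|$.

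Several related results are known. Shamai and Verdú [10] determine the worst noise of given power for binary detection on the line. Nishiyama [8, Theorem 1] shows that two laws on the line with unit variances and means $D>0$ apart have total variation distance at least $D^2/(4+D^2)$. Applied to $T(Y)$ and $T(Y-\Delta)$, this gives the slightly sharper bound $4/(4+\|\Delta\|^2)$. Kumar et al. [7] find analogous $\sqrt d$ and $d$ barriers for randomized smoothing. None of these results is used in our proofs.

## 4 Comparative Analysis

The table lists the steps by which each proof passes from Equation 1 to its bound in the gaussian case. We write $D=\|\Delta\|$, and $\Phi$ for the standard normal distribution function.

| Proof | Steps | Bound |
|---|---|---|
| Second moment [1] | Linearize the event, compute a second moment, apply Chebychev | $4/D^2$ |
| Normal tail [11] | Reduce to one dimension, show that the projected noise is normal, estimate its tail | Any upper bound on $1-\Phi(D/2)$ |
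| Bhattacharyya [4, 6] | Bound the probability by $\int\sqrt{f(y)f(y+\Delta)}\,dy$, complete the square, integrate | $e^{-D^2/8}$ |
| Theorem 3.1 | Apply the parallelogram law on $A$, integrate | $e^{-D^2/8}$ |

The last two proofs then reach $4/D^2$ through $e^t\ge2t$.

The first two proofs introduce a scalar random variable, obtain information about its distribution, and convert that information into a tail bound. Our proof removes all three stages. The normal tail proof does give more in return, namely the exact value $p(X,X')=1-\Phi(D/2)$. In particular, the formula that [1] calls Approximation 3.1 is an identity. The main theorem does not require it.

The comparison with the Bhattacharyya proof is much closer. For gaussian noise,

$$\sqrt{f(y)f(y+\Delta)}=e^{-D^2/8}f(y+\Delta/2),$$

so the two proofs integrate the same function. Ours reaches it directly and already written as a multiple of a density, so that no intermediate quantity has to be introduced and evaluated. The same shift, in one dimension, is a standard way to bound the normal tail. We therefore claim only a shortening of the Bhattacharyya proof. We have not found a simpler proof that rests on a different principle.

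## 5 Discussion and Future Directions

The main theorem of [1] follows from the parallelogram law and the fact that translation preserves total mass. The exponential bound obtained on the way is also the more useful one: in Corollary 3.2, the size of the database enters the necessary noise level only through a logarithm. The weaker bound $4/D^2$ is best viewed as a statement about arbitrary noise of given variance, where its order is optimal. Our conclusions about dimensionality assume that the other records are well separated from the true one. They do not apply to a record inside a tight cluster, for which the individual terms of Equation 2 must be examined. Describing the necessary noise level for such data in terms of its local density is a natural next step.
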